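# Expected Sarsa Can Have Exponentially More Regret than Sarsa

Claude

*Autonomous unpublished manuscript*

Abstract— **The update target of Expected Sarsa has the same mean as that of Sarsa and no larger variance, which has led to the hypothesis that Expected Sarsa performs better. This paper shows that the hypothesis can fail by an exponential margin, even for tabular methods in deterministic environments. We study episodic problems without self-loops. For every constant learning rate of Sarsa, we construct problems with $3n$ states and at most two actions per state on which Sarsa has total regret $O(n)$, while Expected Sarsa, with any learning rates, loses a constant per episode for $2^{n-1}$ episodes. Both methods start from zero values and are $\epsilon$-greedy, with $\epsilon$ and $1-\gamma$ of order $1/n$. On undiscounted deterministic problems with bounded values and optimistic initialization, the largest possible gap is linear in the table size. We also bound the underlying effect. For a fixed policy on an undiscounted deterministic problem, consider the expected weight of the initial values in the start-state estimate after a geometric number of episodes. At a common learning rate $\alpha<1$, this weight is at most $(1+\alpha)/(1-\alpha)$ times as large for Expected Sarsa as for Sarsa, and the constant is optimal.**

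## I. Introduction

*Temporal-difference* (TD) methods for reinforcement learning [1] improve an estimate of the action values by moving it, one transition at a time, towards a target built from the estimate itself. In Sarsa [2], the target contains the value of the next action that the agent selects. In Expected Sarsa, it contains the expectation of that value under the agent's policy.

Van Seijen, van Hasselt, Whiteson and Wiering [3] proved that the two targets have equal bias and that taking the expectation cannot increase the variance. On this basis they hypothesized that Expected Sarsa outperforms Sarsa, most clearly when the environment has little stochasticity [3, Hypothesis 2], and their experiments agreed. Sutton and Barto suggest that, apart from computation, Expected Sarsa may dominate Sarsa altogether [1, Section 6.6].

As far as we know, later work has neither proved such a dominance nor given a lower bound against it. De Asis et al. [4] remark that none of the standard TD control methods is best on all problems, and they observe better early performance for sampled multi-step backups. Their explanation concerns the weights of later rewards, so it does not apply to one-step methods. Amortila et al. [5] prove convergence in distribution at constant learning rates for synchronous updates. Huo, Chen and Xie [6] show that Markovian data give linear stochastic approximation a stationary bias, which they expand in powers of the learning rate.

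In this paper, we show that the comparison of single targets in [3] cannot be extended to a comparison of on-line performance. The action that Sarsa samples is also the action that it executes. The sample therefore influences whether the agent comes back and overwrites the update it has just made. We use this to build deterministic problems on which Sarsa has bounded regret and Expected Sarsa has large regret for every choice of learning rates. The gap is linear in the table size for undiscounted problems with optimistic initialization, and exponential for discounted problems without it. Standard upper bounds show that these are the largest possible orders.

We then determine how large the effect can be when an undiscounted problem without self-loops is evaluated under a fixed policy. We derive exact equations for the mean estimates of both methods at any constant learning rate, and compare their solutions by Harnack's inequality. In deterministic environments, this gives the optimal constant.

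## II. Background

We consider finite episodic *Markov decision processes* with start state $s_0$ and discount factor $\gamma\le1$. Action sets may depend on the state, and $N$ denotes the number of state-action pairs. Throughout, a terminal state is reachable from every state, and there are no *returning actions* (self-loops), so $s_{t+1}\ne s_t$.

All methods use the update

$$Q(s_t,a_t)\leftarrow(1-\alpha_t)\,Q(s_t,a_t)+\alpha_t\,(r_{t+1}+\gamma Y_t). \tag{1}$$

Here $Y_t=0$ if $s_{t+1}$ is terminal. Otherwise, $Y_t$ is

- $Q(s_{t+1},a_{t+1})$ for Sarsa,
- $V(s_{t+1})=\sum_a\pi(s_{t+1},a)Q(s_{t+1},a)$ for Expected Sarsa, and
- $\max_aQ(s_{t+1},a)$ for Q-learning [7].

By *arbitrary learning rates* we mean any $\alpha_t\in[0,1]$, which may depend on the problem and on the entire history. Since (1) is a convex combination, an entry stays in any interval that contains its initial value and all of its targets.

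In Sections III and IV, the table starts at zero and the policy is $\epsilon$-greedy with a fixed $\epsilon\in(0,1)$. With probability $\epsilon$ the agent picks an action uniformly. Otherwise it makes a *greedy step*, picking uniformly among the maximizers of $Q(s,\cdot)$. Thus

$$V(s)=(1-\epsilon)\max_aQ(s,a)+\epsilon\operatorname*{mean}_aQ(s,a). \tag{2}$$

Let $Q^\epsilon$ and $V^\epsilon$ be the value functions of the optimal $\epsilon$-soft policy. They are also related by (2). The zero table is *optimistic* if $Q^\epsilon\le0$. We measure on-line performance by the *regret*

$$R_T=\sum_{k=1}^T\big(V^\epsilon(s_0)-E\{G_k\}\big),$$

where $G_k$ is the discounted return of episode $k$.

A *mistake* is a greedy step whose action does not maximize $Q^\epsilon(s_t,\cdot)$. At step $t$ of an episode, its *cost* is $\gamma^t(\max_aQ^\epsilon(s_t,a)-Q^\epsilon(s_t,a_t))$. Then

$$R_T=E\{\text{total cost of the mistakes in the first }T\text{ episodes}\}. \tag{3}$$

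This is a form of the performance difference identity [8]. Telescoping the Bellman equation shows that the regret of an episode is $E\{\sum_t\gamma^t(V^\epsilon(s_t)-Q^\epsilon(s_t,a_t))\}$, and in expectation the exploratory steps cancel the second term of (2).

## III. Traps

Both of our examples use the same component. A *trap* with bait $c\ge0$, penalty $P>0$ and $A\ge2$ actions is built as follows:

1) An action *enter*, taken outside the trap, pays $c$ and leads to a state $h$. There is no other way in.
2) State $h$ has a single action, which leads to a state $w$. We write $Q(h)$ for its entry.
3) In $w$, the action *exit* pays $-P$ and ends the episode. The other $A-1$ actions, called *wait*, lead back to $h$, either directly or through an acyclic detour.

All other rewards in the trap are zero. For all three methods, the entries of the states in the trap therefore stay in $[-P,0]$.

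Let $p=\epsilon/A$. By (2),

$$V(w)\ \ge\ -pP+(1-p)\min_{\text{wait}}Q(w,\text{wait}). \tag{4}$$

As long as waiting looks harmless, Expected Sarsa therefore passes only about a fraction $p$ of the penalty back to $h$. Sarsa's target has the same conditional mean. However, the *last* update of $Q(h)$ in an episode always samples *exit*, and the next update of *enter* reads the result. The following lemma makes this precise.

*Lemma 1:* Let Sarsa use a constant learning rate $\alpha\in(0,1]$. After $j$ episodes that entered the trap, $Q(w,\text{exit})=-P+(1-\alpha)^jP$. If $j\ge2$, then on every sample path

$$Q(\text{enter})\le c-\alpha\gamma^2P+j(1-\alpha)^{j-2}P. \tag{5}$$

*Proof:* Write $\beta=1-\alpha$, with $\beta^0=1$. Each entering episode updates *enter* and *exit* exactly once, which gives the first claim.

In the $j$-th entering episode, the last update of $Q(h)$ has target $-\gamma P(1-\beta^{j-1})$. The old entry is at most zero, so afterwards

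$$Q(h)\le-\alpha\gamma P(1-\beta^{j-1}).$$

This entry is unchanged until update $j+1$ of *enter* reads it. Let $y_j$ be the value of $(Q(\text{enter})-c+\alpha\gamma^2P)/P$ after $j$ updates. Then $y_1\le1$ and $y_{j+1}\le\beta y_j+\beta^{j-1}$. Induction gives $y_j\le j\beta^{j-2}$ for $j\ge2$. ∎

For $\delta>0$, let $J(\alpha,\delta)$ be the least $J\ge2$ such that $j(1-\alpha)^{j-2}<\delta$ for all $j\ge J$.

## IV. Regret Analysis

In this section, we use traps to separate Sarsa from Expected Sarsa, first with optimistic initialization and then without it. The lower bounds also hold for Q-learning. We then show that the two gaps have the largest possible orders.

### A. Optimistic Initialization

*Theorem 1:* Let $\epsilon\in(0,1)$, $A\ge2$, $p=\epsilon/A$ and $\alpha\in(p,1]$. Put $c=(\alpha+p)/2$ and $\eta=(\alpha-p)/2$. For every $M=2^D$, there is an undiscounted deterministic problem with $N=3M+A+1$ pairs, at most $A$ actions per state, rewards in $[-1,1]$ and $-1\le Q^\epsilon\le0$, such that:

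1) Sarsa with learning rate $\alpha$ has $R_T\le J(\alpha,\eta)$ for all $T$.
2) Expected Sarsa and Q-learning with arbitrary learning rates have
$$R_T\ge\tfrac14(1-\epsilon)(1-c)\,T\qquad\text{for all }T\le p\eta M/2.$$

*Proof:* In $s_0$, the agent can *quit*, which pays 0 and ends the episode, or enter a trap with bait $c$ and penalty 1. The detour is a complete binary tree with $M$ leaves. Every *wait* action leads to the root, each inner node has one action per child, and each leaf has one action, which leads to $h$.

Inside the trap $Q^\epsilon=-1$, while $Q^\epsilon(\text{enter})=c-1<0=Q^\epsilon(\text{quit})$. The only possible mistake is therefore to enter, at cost $1-c$. For all three methods, $Q(\text{quit})$ stays zero.

For Sarsa, (5) gives $Q(\text{enter})<c-\alpha+\eta=0$ whenever the trap has been entered in at least $J(\alpha,\eta)$ earlier episodes. There are thus at most $J(\alpha,\eta)$ mistakes, and (3) proves the first claim.

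Now consider Expected Sarsa. For a tree node $s$, let $\varphi(s)$ be the fraction of the leaves of its subtree whose action has been taken so far. We show by induction over time that every pair leading to $s$ has an entry of at least $-\varphi(s)$.

At a leaf, $V(s)\ge-\varphi(s)$, because its entry is zero if untried and at least $-1$ otherwise. At an inner node, the same inequality follows from the induction hypothesis, because $V(s)$ is at least the mean of its two entries. Every target of a pair leading to $s$ is therefore at least $-\varphi(s)$. Since $\varphi(s)$ never decreases, the induction is complete.

As long as $\varphi(\text{root})\le\eta$, inequality (4) gives $V(w)\ge-p-\eta=-c$. During this period $Q(h)\ge-c$, and hence $Q(\text{enter})\ge0$. An episode that starts in this period begins with a mistake with probability at least $(1-\epsilon)/2$.

Each visit to $w$ ends the episode with probability at least $p$, so an episode visits at most $1/p$ leaves in expectation. If $T\le p\eta M/2$, Markov's inequality shows that $\varphi(\text{root})\le\eta$ still holds after $T$ episodes with probability at least $1/2$. Each of the first $T$ episodes therefore contains a mistake with probability at least $(1-\epsilon)/4$, and (3) proves the second claim.

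The argument also covers Q-learning, since $\max_aQ(s,a)\ge V(s)$. ∎

**Discussion.** Like the cliff walking task of [3], this problem is deterministic, undiscounted and optimistically initialized. With four actions and $\epsilon=0.1$, as in that task, the theorem covers every $\alpha>0.025$. Episodes have expected length at most $1+(D+3)/p$, so the regret of Expected Sarsa is exponential in the episode length. Sarsa with $\alpha=1$ makes at most three mistakes, however large the problem is.

### B. An Exponential Gap

We now place a trap at every level of a *combination lock*. Such locks are the standard hard instances for undirected exploration [9], [10]. The new feature is that the traps steer Sarsa through the lock and never help Expected Sarsa.

*Theorem 2:* Let $\alpha\in(0,1]$, $\epsilon\in(0,1)$, $\gamma\in[3/4,1)$ and $A\ge2$ satisfy $\epsilon/A\le\alpha(1-\gamma)/8$. For every $n\ge1$, there is a deterministic problem with $3n$ nonterminal states, at most $A$ actions per state and rewards in $[-1,1]$, such that:

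1) Sarsa with learning rate $\alpha$ has $R_T\le(2J+1)/(1-\gamma)$ for all $T$, where $J=J(\alpha,\alpha/8)$.
2) Expected Sarsa and Q-learning with arbitrary learning rates have
$$R_T\ge\tfrac18(1-\epsilon)\,g\,T\qquad\text{for all }T\le2^{n-1},$$
where $g=\gamma^n(1-\epsilon/2)^n$.

*Proof:* Put $\kappa=\alpha/8$, $P_i=g\kappa^{i+1}$ and $c_i=\kappa P_i=P_{i+1}$. Note that $\sum_{i\ge1}P_i\le\alpha g/56$ and $p\le\kappa(1-\gamma)$.

The problem has levels $1,\dots,n$ and starts at level 1. The state of level $i$ has two actions. The action $\text{enter}_i$ leads into a trap $(h_i,w_i)$ with bait $c_i$, penalty $P_i$ and no detour. For $i<n$, the action $\text{forward}_i$ pays $-c_{i+1}$ and leads to level $i+1$. The action $\text{forward}_n$ pays a prize of 1 and ends the episode.

We first identify the mistakes. Suppose the agent takes $\text{forward}_i$ and then moves forward at every greedy step. The prize contributes at least $g$ to its expected return, and the negative rewards of any episode have total magnitude at most $g/56$. On the other hand, $Q^\epsilon(\text{enter}_i)\le c_i\le g/512$. Hence

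$$Q^\epsilon(\text{forward}_i)-Q^\epsilon(\text{enter}_i)\ge g/2. \tag{6}$$

In $w_i$, waiting is worth at least $-\gamma P_i$ and exiting is worth $-P_i$. The mistakes are therefore the greedy choices of *enter* and of *exit*.

Next, we consider Sarsa. At all times,

$$Q(\text{enter}_i)\ge-P_i,\qquad Q(\text{forward}_i)\ge-2P_{i+1}\ge-P_i.$$

The first bound holds because $Q(h_i)\ge-P_i$. The second follows by induction over time, because the target of $\text{forward}_i$ is either 1 or at least $-c_{i+1}-P_{i+1}$.

Once trap $i$ has been entered in at least $J$ episodes, (5) and $\gamma^2\ge9/16$ give

$$Q(\text{enter}_i)\le\Big(\frac\alpha8-\frac{9\alpha}{16}+\frac\alpha8\Big)P_i<-\frac\alpha4P_i=-2P_{i+1}.$$

Thus $\text{enter}_i$ is chosen greedily at most $J$ times, each at a cost of at most $2\gamma^{i-1}$. These mistakes cost at most $2J/(1-\gamma)$ in total.

The *wait* entries of $w_i$ are at least $-\gamma P_i$. By Lemma 1, *exit* can be greedy after $j$ entering episodes only if $(1-\alpha)^j\ge1-\gamma$. Since $(1-\alpha)^j\le1/(1+\alpha j)$, at most $1/(\alpha(1-\gamma))$ integers $j\ge0$ satisfy this condition. Each such mistake costs at most $P_i$, so over all traps they cost at most $1/(1-\gamma)$. The first claim follows from (3).

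Finally, we consider Expected Sarsa. At all times,

$$Q(h_i)\ge-\kappa P_i,\qquad Q(w_i,\text{wait})\ge-\gamma\kappa P_i.$$

Indeed, the first bound keeps the targets of *wait* at or above $-\gamma\kappa P_i$. The second bound and (4) give $V(w_i)\ge-(p+\gamma\kappa)P_i\ge-\kappa P_i$, which preserves the first. Since $c_i=\kappa P_i$, all targets of $\text{enter}_i$ lie in $[0,c_i]$, and so does $Q(\text{enter}_i)$.

Until the prize is first collected, $Q(\text{forward}_i)\le0$ for all $i$. For $i=n$, the entry has not been updated. For $i<n$, by induction both entries of level $i+1$ are at most $c_{i+1}$, so the target is at most $-c_{i+1}+\gamma c_{i+1}\le0$. These bounds also hold for Q-learning, with the maximum in place of $V$.

During this period, each move forward has conditional probability at most $1/2$. The probability of collecting the prize within $T\le2^{n-1}$ episodes is therefore at most $T2^{-n}\le1/2$. Hence each of these episodes begins with a mistake with probability at least $(1-\epsilon)/4$. By (6), that mistake costs at least $g/2$, which proves the second claim. ∎

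*Corollary 1:* Fix $\alpha\in(0,1]$. For $n\ge4$, take $A=2$, $\gamma=1-1/n$ and $\epsilon=\alpha/(4n)$ in Theorem 2. Then Sarsa has $\sup_TR_T=O(n)$, while Expected Sarsa and Q-learning with arbitrary learning rates have $R_T\ge T/32$ for all $T\le2^{n-1}$.

*Proof:* The conditions of Theorem 2 hold, and $(1-\epsilon)g\ge\frac{15}{16}\cdot\frac{81}{256}\cdot\frac78>\frac14$. ∎

**Discussion.** One can instead keep all parameters of Theorem 2 fixed, with $\gamma(2-\epsilon)>1$. Sarsa's regret is then bounded independently of $n$, while that of Expected Sarsa reaches $(1-\epsilon)(\gamma(2-\epsilon))^n/16$. In that regime, the loss per episode is exponentially small.

Sarsa benefits differently in the two examples. In Theorem 1, it learns the cost of the trap sooner. In Theorem 2, it overestimates that cost, and avoiding the traps makes it explore. This resembles the hot stove effect [11], although (5) holds on every sample path and needs no bad luck. Both examples use states with a single action, and the second uses rewards that decrease geometrically with the level.

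### C. Upper Bounds

The following bounds adapt standard arguments for real-time dynamic programming [9], [12]. We include them to show how far the examples could be improved.

*Proposition 1:* Let Expected Sarsa use learning rate 1 on a deterministic problem with $S$ states and at most $A$ actions per state. For all $T$:

1) If $\gamma=1$ and $Q^\epsilon\le0$, then $R_T\le N\|Q^\epsilon\|_\infty$.
2) If $\gamma<1$, then $R_T\le2N(A/\epsilon)^S\|Q^\epsilon\|_\infty/(1-\gamma)^2$.

*Proof:* In the first case, monotonicity of the update preserves $Q\ge Q^\epsilon$. Step $t$ changes the sum of all entries by $r_{t+1}+V(s_{t+1})-Q(s_t,a_t)$. The conditional mean of $Q(s_t,a_t)$ is $V(s_t)$, and the update leaves $V(s_{t+1})$ unchanged. By telescoping, the expected change over episode $k$ is $E\{G_k-V(s_0)\}$, with $V(s_0)$ taken at the start of the episode. This is at most $E\{G_k\}-V^\epsilon(s_0)$. The sum of all entries starts at zero and never falls below $-N\|Q^\epsilon\|_\infty$, which proves the claim.

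In the second case, discard the unreachable pairs. Divide the episodes into phases $j=0,1,\dots$, each ending once it has updated every pair. An episode takes any given pair with probability at least $(\epsilon/A)^S$, so a phase lasts at most $N(A/\epsilon)^S$ episodes in expectation. By contraction, $\|Q-Q^\epsilon\|_\infty\le\gamma^j\|Q^\epsilon\|_\infty$ during phase $j$. The mistakes of an episode in that phase therefore cost at most $2\gamma^j\|Q^\epsilon\|_\infty/(1-\gamma)$. Summing over $j$ proves the claim. ∎

Since regret is nonnegative, these bounds also limit how far Expected Sarsa at its best learning rate can fall behind Sarsa. For bounded values and fixed parameters as in the two theorems, the largest gap is thus $\Theta(N)$ in the setting of Theorem 1. It is $2^{\Theta(N)}$ in the setting of Theorem 2 when $\gamma(2-\epsilon)>1$.

## V. Bias Analysis

In Theorem 1, Expected Sarsa is misled because its estimate keeps too much weight on the initial table. In this section, we determine how much larger this weight can be than for Sarsa.

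Let $\gamma=1$, and fix a policy $\pi$ under which episodes end with probability one. Both methods use the same constant learning rate $\alpha\in(0,1)$. Their updates are now affine in the table. Raising every initial entry by 1 therefore raises $V(s_0)$ after $k$ episodes by an amount $W_k\in[0,1]$ that depends only on the pairs visited. For $z\in(0,1)$, we define the *initialization bias*

$$b=(1-z)\sum_{k\ge0}z^kE\{W_k\}.$$

This is the mean weight of the initial table after a geometric number of episodes. We write $b_S$ for Sarsa and $b_E$ for Expected Sarsa.

### A. Exact Equations for the Means

The number $1-W_k$ is the value of $V(s_0)$ obtained from a zero table when all rewards are zero and terminal states have value 1. We analyze this process. It is convenient to multiply every target by a factor $\gamma\le1$. The entries remain in $[0,1]$ and are continuous in $\gamma$ along each trajectory. By dominated convergence, inequalities proved for all $\gamma<1$ therefore extend to $\gamma=1$.

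Write an episode as $\partial,x_0,x_1,\dots,\partial$, where the $x_t$ are state-action pairs and $Q(\partial)=1$. Two consecutive symbols form an *edge*. Let $F(e)$ be the expected number of traversals of edge $e$ per episode, and keep only edges with $F(e)>0$.

At every symbol $x$, the incoming edges $\mathrm{In}(x)$ and the outgoing edges $\mathrm{Out}(x)$ have equal total weight $F$. At $\partial$, this weight is 1. For a complex function $u$ on a set of edges, let $\|u\|^2=\sum_eF(e)|u(e)|^2$, and let $\langle u\rangle$ be its $F$-weighted mean. We identify scalars with constant functions.

A *run* plays episodes in succession and stops after each with probability $1-z$. By the *mean* of a quantity on edge $e$, we mean its expected sum over all traversals of $e$ in the run, divided by their expected number $F(e)/(1-z)$. Let $m(y,x)$ be the mean of $Q(x)$ on the edge $(y,x)$. As there are no returning actions, it does not matter whether $Q(x)$ is read before or after the update of $y$. By construction,

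$$m=1\text{ on }\mathrm{In}(\partial),\qquad b=1-\langle m|_{\mathrm{Out}(\partial)}\rangle. \tag{7}$$

Now fix a pair $x$. We define two operators, whose dependence on $x$ we suppress.

For $o\in\mathrm{Out}(x)$ and $i\in\mathrm{In}(x)$, let $\rho(o,i)$ be the probability that, after traversing $o$, the run visits $x$ again and first does so through $i$. Put

$$(Kf)(i)=\frac1{F(i)}\sum_oF(o)\rho(o,i)f(o).$$

Clearly $\sum_i\rho(o,i)\le1$. Also $\sum_oF(o)\rho(o,i)\le F(i)$, because the left side accounts only for those traversals of $i$ that are not the run's first visit to $x$. These two facts and the Cauchy–Schwarz inequality give

$$\|Kf\|\le\|f\|,\qquad\text{and}\qquad\langle Kf\rangle\le\langle f\rangle\ \text{ for }f\ge0. \tag{8}$$

The second operator, $\Pi$, replaces a function on $\mathrm{Out}(x)$ by its $F$-weighted average over edges with the same next state. It is an orthogonal projection that fixes constants.

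*Lemma 2:* Let $u=m|_{\mathrm{Out}(x)}$ and $v=m|_{\mathrm{In}(x)}$. Then

$$v=K\big[(1-\alpha)\langle v\rangle+\alpha\gamma\big(\Pi+\sigma(I-\Pi)\big)u\big], \tag{9}$$

where $\sigma=1$ for Sarsa and $\sigma=0$ for Expected Sarsa.

*Proof:* Given that the current pair is $x$, the outgoing edge is independent of the table just before the update of $x$. Every entry of that table therefore has the same mean on all outgoing edges. For $Q(x)$ this mean is $\langle v\rangle$, and for a possible successor $x'$ the mean of $Q(x')$ is $u(x,x')$.

Consequently, the mean target on edge $o$ is $\gamma u(o)$ for Sarsa and $\gamma(\Pi u)(o)$ for Expected Sarsa. The bracket in (9), evaluated at $o$, is thus the mean on $o$ of the updated entry $Q(x)$.

That entry does not change until the next visit to $x$. By the Markov property, given $o$ and the past, this visit occurs through $i$ with probability $\rho(o,i)$. At the first visit of the run, the entry is zero. Summing over visits gives (9). ∎

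The parameter $\sigma$ is the degree of sampling of [4]. To solve (9) for $v$, put

$$\theta=\frac{\alpha}{1-(1-\alpha)\langle K1\rangle}\in(0,1].$$

Taking means in the equation $v=K[(1-\alpha)\langle v\rangle+\alpha f]$ gives $\langle v\rangle=\theta\langle Kf\rangle$. Its unique solution is therefore $v=\Phi f$, where

$$\Phi f=K\big[\alpha f+(1-\alpha)\theta\langle Kf\rangle\big]. \tag{10}$$

In particular, $\Phi1=\theta K1$. Equation (9) becomes $v=\gamma\Phi u$ for Sarsa and $v=\gamma\Phi\Pi u$ for Expected Sarsa.

### B. Comparison

We compare the two systems by joining them in a family with a complex parameter. The idea of bounding a network quantity through its analytic dependence on a parameter comes from the theory of composite media [13].

*Lemma 3:* Let $\gamma<1$. For each pair $x$, let $S_x(\lambda)$ be a linear map from functions on $\mathrm{Out}(x)$ to functions on $\mathrm{In}(x)$. Assume that it is affine in $\lambda$ with real coefficients, and that it has norm at most 1 for all complex $|\lambda|<1$. Then the system

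$$m|_{\mathrm{In}(x)}=\gamma S_x(\lambda)\,m|_{\mathrm{Out}(x)}\ \text{ for all pairs }x,\qquad m|_{\mathrm{In}(\partial)}=1$$

has a unique solution, and $B(\lambda)=1-\langle m|_{\mathrm{Out}(\partial)}\rangle$ satisfies

$$\frac{1-\lambda}{1+\lambda}B(0)\le B(\lambda)\le\frac{1+\lambda}{1-\lambda}B(0)\qquad\text{for }0\le\lambda<1. \tag{11}$$

*Proof:* With $\partial$ included, the sets $\mathrm{In}(x)$ partition the edges, and so do the sets $\mathrm{Out}(x)$. Taking $S_\partial=0$, the maps $S_x(\lambda)$ therefore form one operator $S(\lambda)$ of norm at most 1. The unique solution is

$$m=\sum_{j\ge0}\gamma^jS(\lambda)^j\,\mathbf 1_{\mathrm{In}(\partial)}, \tag{12}$$

which is analytic in the unit disc.

At every pair, $\|m|_{\mathrm{In}(x)}\|\le\|m|_{\mathrm{Out}(x)}\|$. Expanding $\|m\|^2$ over both partitions gives

$$\|m|_{\mathrm{Out}(\partial)}\|^2\le\|m|_{\mathrm{In}(\partial)}\|^2=1.$$

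Hence $|1-B(\lambda)|\le1$, and $\operatorname{Re}B$ is a nonnegative harmonic function on the disc. Since $B$ is real for real $\lambda$, (11) is Harnack's inequality. ∎

*Theorem 3:* Consider an undiscounted problem without returning actions and a fixed policy under which episodes end with probability one. Let $\alpha,z\in(0,1)$.

1) In every environment,
$$\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\,b_S\ \le\ b_E\ \le\ \frac{1+\sqrt\alpha}{1-\sqrt\alpha}\,b_S.$$
2) If no state can occur twice in an episode, then $b_E=b_S$.
3) If the transitions are deterministic, then
$$b_E\le\frac{1+\alpha}{1-\alpha}\,b_S.$$
4) For each $\alpha$, no smaller constant in 3) is valid for all such problems, policies and $z$.

*Proof:* For the first three claims, we take $\gamma<1$ and then let $\gamma\to1$.

For the first claim, put

$$S_x(\lambda)=\Phi\big(\Pi+\lambda\alpha^{-1/2}(I-\Pi)\big).$$

If $v=S_x(\lambda)u$, then $v=K[(1-\alpha)\langle v\rangle+\alpha\Pi u+\sqrt\alpha\,\lambda(I-\Pi)u]$. For $|\lambda|<1$, we use (8), orthogonality and convexity to obtain

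$$\begin{aligned}\|v\|^2&\le\|(1-\alpha)\langle v\rangle+\alpha\Pi u\|^2+\alpha\|(I-\Pi)u\|^2\\&\le(1-\alpha)\|v\|^2+\alpha\|u\|^2.\end{aligned}$$

Thus $\|v\|\le\|u\|$, and Lemma 3 applies. By (7) and Lemma 2, $B(0)=b_E$ and $B(\sqrt\alpha)=b_S$, which proves the claim.

For the second claim, any return to $x$ occurs in a later episode, so $\rho(o,i)$ does not depend on $o$. Then $Kf$ depends only on $\langle f\rangle$, and $K(I-\Pi)=0$. The system (9) is therefore the same for both methods.

For the third claim, determinism gives $\Pi u=\langle u\rangle$. We use a different family:

$$S_x(\lambda)=K\big(\lambda I+(1-\lambda)\theta\Pi\big).$$

The operator in parentheses multiplies constants by $\theta+(1-\theta)\lambda$ and their orthogonal complement by $\lambda$. Both numbers have modulus at most 1 when $|\lambda|<1$, so Lemma 3 applies. Since $S_x(0)=\theta K\Pi=\Phi\Pi$, we have $B(0)=b_E$.

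For $f\ge0$, (8) and (10) give

$$S_x(\alpha)f=K\big[\alpha f+(1-\alpha)\theta\langle f\rangle\big]\ge\Phi f\ge0.$$

Every term of (12) at $\lambda=\alpha$ is therefore at least the corresponding term for Sarsa. It follows that

$$b_S\ge B(\alpha)\ge\frac{1-\alpha}{1+\alpha}\,b_E.$$

For the fourth claim, we take $\gamma=1$ and construct a random walk. For $1\le i\le L$, state $h_i$ has a single action leading to $w_i$. In $w_i$, the actions *left* and *right* lead to $h_{i-1}$ and $h_{i+1}$. State $h_0$ is terminal, and $h_{L+1}$ has $M$ actions, all leading to $h_L$. Episodes start in $h_1$, and $\pi$ is uniform.

Let $z\to1$ and $M\to\infty$ with $M(1-z)\to\infty$. For fixed $L$, the expected number of later visits to $h_{L+1}$ is $O(1/(1-z))$ at any point of a run. The probability that a given action of $h_{L+1}$ is taken again thus tends to zero. By (9), $m$ tends to zero on the edges into these pairs.

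Every other pair is revisited with probability tending to one. In the limit, each pair of $w_i$ therefore has equal values of $m$ on its incoming and outgoing edges. Moreover, an agent that leaves $h_i$ to the left next arrives from the left, where we count $\partial$ as lying to the left of $h_1$. An agent that leaves to the right next arrives from the right. The two sides have equal weight $F$, so at $h_i$ the operator $K$ tends to the map that matches equal sides.

Since $0\le m\le1$, we may pass to a convergent subsequence. Let $\xi_i$ and $\zeta_i$ be the limits of $1-m$ on the edges entering $h_i$ from the left and from the right. Then $\zeta_0=0$, $\xi_{L+1}=1$ and $b\to\xi_1$. Equation (9) becomes

$$\begin{aligned}\xi_i&=(1-\tau)\zeta_{i-1}+\tau\xi_{i+1}&&(1\le i\le L),\\ \zeta_i&=\tau\zeta_{i-1}+(1-\tau)\xi_{i+1}&&(1\le i<L),\end{aligned}$$

where $\tau=(1-\alpha)/2$ for Sarsa and $\tau=1/2$ for Expected Sarsa.

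Adding the two equations shows that $\xi_i-\zeta_{i-1}=\xi_1$ for all $i\le L$. The first equation then gives $\xi_{i+1}-\xi_i=\xi_1(1-\tau)/\tau$. Summing over $i$ determines $\xi_1$:

$$b_E\to\frac1{1+L},\qquad b_S\to\frac1{1+L\frac{1+\alpha}{1-\alpha}}.$$

The ratio of these limits tends to $(1+\alpha)/(1-\alpha)$ as $L\to\infty$. ∎

**Discussion.** The equality of biases that [3] proves for single targets carries over to the initialization bias when states are not revisited. It also carries over approximately for small $\alpha$, uniformly over all problems covered by the theorem. It can fail by an unbounded factor as $\alpha\to1$, which is the regime that Expected Sarsa is meant to enable. Even a bounded factor can matter for control, because a decision threshold may lie between the two estimates, as it does in Theorem 1. We do not claim that the constants in the first part of Theorem 3 are optimal.

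## VI. Conclusion

We examined whether the lower variance of Expected Sarsa's target guarantees better on-line performance than Sarsa, and found that it does not. On suitable deterministic problems, Sarsa has bounded regret, while Expected Sarsa has large regret for every choice of learning rates. The gap can be linear in the table size for undiscounted problems with optimistic initialization and exponential for discounted problems without it.

The cause is that Sarsa's sampled action also affects which updates are later overwritten. For a fixed policy on an undiscounted deterministic problem without returning actions, we proved that this leaves the initialization bias of Expected Sarsa at most $(1+\alpha)/(1-\alpha)$ times that of Sarsa, and that the constant cannot be improved. Our examples are worst cases and are consistent with the experiments of [3]. They show that any theorem explaining those experiments needs assumptions on the problem beyond determinism.
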